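\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\mathrm{MSE}(\hat\beta_k)}
\newcommand{\cL}{\mathcal{L}_k}
\newcommand{\cD}{\mathcal{D}_k}

\title{\textbf{The mean square error of the PLS estimator: leading term and sharp order of the nonlinear part}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaz\`ere, Gamboa and Loubes expressed the prediction loss of Partial Least Squares (PLS) through a random residual polynomial, but did not evaluate its expectation. This expectation, the Mean Square Error (MSE), can diverge while the loss stays bounded in probability. We identify the deterministic polynomial filter closest to PLS with $k$ components. For Gaussian errors, every fixed design and every signal, we determine the mean square distance between the two estimators up to a factor of order $k^2$. The answer is a closed formula obtained by deleting at most two eigendirections; the pairs and the factor $k^2$ are both needed. This yields a necessary and sufficient condition for PLS with boundedly many components to be equivalent to a deterministic polynomial filter, the MSE with its exact leading constant in that case, and the order of the MSE in all other cases. The upper bounds and the leading constant extend to smooth non-Gaussian errors. We also give exact expressions for the bias and the MSE in the Gaussian case.
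\end{abstract}

\begin{center}
{\bf\small Keywords}

Partial least squares, mean square error, residual polynomials, filter factors, leverage, rare events.
\end{center}

\section{Introduction}

PLS regression handles collinear or numerous covariates by fitting least squares on a few latent components built from both the design and the response \citep{WOLD84}. These components span a Krylov subspace \citep{HE88}. Since the subspace depends on the response, the estimator is nonlinear and its moments are hard to obtain.

\citet{BGLa,BGLb} found an explicit expression for the residual polynomial $\hat Q_k$ of PLS. The main result of \citet[Proposition 7.1]{BGLb} is the identity
\begin{equation}\label{eq:source}
\|X\hat\beta_k-X\beta^*\|^2=\sum_{i=1}^r\hat Q_k(\lambda_i)p_i^2+\sum_{i=1}^r\bigl(1-\hat Q_k(\lambda_i)\bigr)\tilde\varepsilon_i^{\,2},
\end{equation}
where $\lambda_i$ are the eigenvalues of $X^TX$ and $p_i,\tilde\varepsilon_i$ are the spectral coordinates of the signal and of the noise. As $\hat Q_k$ depends on the noise, \eqref{eq:source} gives neither the value nor the size of the MSE. Their Lemma 3.5 proposes to replace each squared coordinate of the response by its mean, but this first order approximation comes with no error bound.

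Other work bounds the error from above. \citet{BK10} give rates for the related kernel conjugate gradient method, and \citet{CF19} give rates in probability for random designs. For a fixed design, \citet{CGM} bound the loss of $k$ components with high probability. They need a signal to noise condition on each Krylov vector, and their constants depend on the conditioning of the Krylov basis. \citet{HR} prove a refined pathwise decomposition, close to \eqref{eq:source}, and deduce risk bounds at data-dependent stopping indices. \citet{HRS} use it to compare conjugate gradients with gradient flow after a random change of time. \citet{LGH} compare PLS with the best Krylov estimator when dimension and sample size are proportional. As for the moments at a given $k$, \citet{FO25} notes that only delta method approximations are available; see \citet{DE97} and \citet{PRP02}.

In this paper we show that the MSE is governed by two deterministic quantities. The first, $\cL$, is what the first order approximation makes of \eqref{eq:source}. The second, $\cD$, measures the nonlinear part of PLS from above and from below. It includes the effect of the rare samples in which one or two coordinates of the response almost vanish. These samples are invisible to bounds holding at a fixed confidence level, yet they can multiply the MSE by the square root of the rank. We assume nothing on the spectrum or on the signal. Unlike the pathwise identity \eqref{eq:source}, our results need an assumption on the errors: a smooth density for the upper bounds, and normality for the lower bounds and the exact formulas.

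The paper is organized as follows. Section \ref{sec:frame} describes the model. Section \ref{sec:poly} recalls the residual polynomials and defines $\cL$ and $\cD$. In Section \ref{sec:filter} we compute the mean filter factors, the bias and the MSE as integrals. Section \ref{sec:mse} contains the main result, its consequences, its proof and the examples showing that it is sharp.

\section{Framework}\label{sec:frame}

\subsection{The model and the errors}

We observe $Y=X\beta^*+\varepsilon$, where $X$ is a deterministic $(n,p)$ matrix of rank $r$. The errors $\varepsilon_1,\dots,\varepsilon_n$ are independent and identically distributed, with mean zero and variance $\sigma^2>0$. We use one of the following assumptions.
\begin{itemize}
\item[(G)] The errors are Gaussian.
\item[(S)] The variable $\varepsilon_1/\sigma$ has a density $\exp(-W)$ with $W\in C^5(\R)$. Moreover, $\varepsilon_1$ and $W^{(j)}(\varepsilon_1/\sigma)$, $1\le j\le5$, have moments of all orders.
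\end{itemize}
Assumption (S) covers Gaussian and logistic errors, for instance. The letters $c,C$ denote positive constants that may change from line to line. They are absolute under (G) and depend only on $W$ under (S). We write $x\asymp y$ for $cy\le x\le Cy$, and $\preceq$ for the order on symmetric matrices. The MSE of an estimator is $\mathrm{MSE}(\hat\beta)=\E\|X\hat\beta-X\beta^*\|^2$.

\subsection{Spectral coordinates}

Let $X=\sum_{i=1}^r\sqrt{\lambda_i}\,u_iv_i^T$ be a singular value decomposition, with $\lambda_1\ge\dots\ge\lambda_r>0$. The number $k\ge1$ of components is at most the number of distinct $\lambda_i$.

\medskip\noindent\textbf{Notation.} For $1\le i\le r$ we set
\[
p_i=u_i^TX\beta^*,\quad \tilde\varepsilon_i=u_i^T\varepsilon,\quad \hat p_i=p_i+\tilde\varepsilon_i,\quad m_i=\E\hat p_i^2=p_i^2+\sigma^2,\quad a_i=(\lambda_i,\dots,\lambda_i^k)^T.
\]
Almost surely no $\hat p_i$ is zero. The $\hat p_i$ are independent under (G), but in general only uncorrelated under (S). All statements are homogeneous, so \emph{we take $\sigma=1$ in every proof}.

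\section{PLS and its linear counterpart}\label{sec:poly}

\subsection{The residual polynomials}

Let $\mathcal P_{k,1}$ be the set of polynomials $Q$ of degree at most $k$ with $Q(0)=1$. For $x\in[0,\infty)^r$ and $S\subset\{1,\dots,r\}$ with $|S|=k$, put
\[
Z_S(x)=V\bigl((\lambda_j)_{j\in S}\bigr)^2\prod_{j\in S}\lambda_j^2x_j,\qquad Z(x)=\sum_{|S|=k}Z_S(x)=\det\sum_{i=1}^rx_ia_ia_i^T,
\]
where $V$ is the Vandermonde determinant. If $Z(x)>0$, the sum $\sum_ix_iQ(\lambda_i)^2$ has a unique minimizer on $\mathcal P_{k,1}$, namely
\begin{equation}\label{eq:Q}
Q^x(t)=\sum_{|S|=k}\frac{Z_S(x)}{Z(x)}\prod_{j\in S}\Bigl(1-\frac t{\lambda_j}\Bigr).
\end{equation}
This is Theorem 3.4 of \citet{BGLb}. It follows from Cramer's rule and the Cauchy--Binet formula, whether or not eigenvalues are repeated. With $\hat p^2=(\hat p_i^2)_{i\le r}$ and $\hat Q_k=Q^{\hat p^2}$, the PLS estimator is
\[
\hat\beta_k=\sum_{i=1}^r\bigl(1-\hat Q_k(\lambda_i)\bigr)\frac{\hat p_i}{\sqrt{\lambda_i}}\,v_i .
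\]

\subsection{A deterministic residual polynomial}

Following the suggestion of \citet[Lemma 3.5]{BGLb}, replace $\hat p^2$ by its mean $m=(m_i)_{i\le r}$. This leads to
\[
q_i=Q^m(\lambda_i),\qquad \bar\beta_k=\sum_{i=1}^r(1-q_i)\frac{\hat p_i}{\sqrt{\lambda_i}}\,v_i,\qquad
\cL=\sum_{i=1}^rq_ip_i^2+\sigma^2\sum_{i=1}^r(1-q_i).
\]
The vector $\bar\beta_k$ is linear in $Y$. It depends on $\beta^*$ and $\sigma$, and serves only as a benchmark.

\begin{lem}\label{lem:best}
We have $\cL=\sum_iq_i^2p_i^2+\sigma^2\sum_i(1-q_i)^2=\mathrm{MSE}(\bar\beta_k)\ge\sigma^2$. Among the estimators $\tilde\beta=P(X^TX)X^TY$ with $P$ deterministic of degree less than $k$, the distance $\E\|X\hat\beta_k-X\tilde\beta\|^2$ is smallest for $\tilde\beta=\bar\beta_k$.
\end{lem}

\begin{proof}
The normal equations are $\sum_im_iq_ia_i=0$. They give $\sum_im_iq_i(1-q_i)=0$, hence the second expression of $\cL$. They also force some $q_i\le0$, hence $\cL\ge1$. For $Q(t)=1-tP(t)$, Pythagoras' theorem gives
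\[
\|X\hat\beta_k-X\tilde\beta\|^2=\sum_iQ(\lambda_i)^2\hat p_i^2-\sum_i\hat Q_k(\lambda_i)^2\hat p_i^2 ,
\]
whose expectation is minimal at $Q=Q^m$.
\end{proof}

\subsection{Deleting one or two directions}

For $A\subset\{1,\dots,r\}$, let $m^A$ be the vector $m$ with the coordinates in $A$ set to zero, and let $\gamma_A=Z(m^A)/Z(m)$. This is the probability that a set $S$ drawn with the weights $Z_S(m)/Z(m)$ avoids $A$. When $\gamma_A>0$, define
\[
h_l^A=1-\frac{\gamma_{A\cup\{l\}}}{\gamma_A}\quad(l\notin A),\qquad
\Delta_A=\sum_{l\notin A}m_l\bigl(Q^{m^A}(\lambda_l)-q_l\bigr)^2+\sigma^2\sum_{l\notin A}h_l^Aq_l^2 .
\]
The $h_l^A$ are the leverages of the weighted least squares problem defining $Q^{m^A}$. The first sum in $\Delta_A$ is a deletion distance in the spirit of \citet{CO77}, with eigendirections in place of observations.

Write $\gamma_i,\gamma_{ij}$ for $\gamma_{\{i\}},\gamma_{\{i,j\}}$, and put
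\[
\eta_i=\frac{\sqrt{m_i}}\sigma\exp\Bigl(-\frac{p_i^2}{2\sigma^2}\Bigr),\qquad \kappa_{ij}=\frac{\gamma_{ij}}{\gamma_i\gamma_j}.
\]
We attach to the deletions the weights
\[
\omega_\emptyset=1,\qquad \omega_{\{i\}}=\eta_i\sqrt{\gamma_i},\qquad
\omega_{\{i,j\}}=\omega_{\{i\}}\,\omega_{\{j\}}\,\kappa_{ij}(1-\log\kappa_{ij}),
\]
and we define
\begin{equation}\label{eq:defD}
\cD=\max\bigl\{\omega_A\Delta_A:\ |A|\le2,\ \gamma_A>0\bigr\}.
\end{equation}
For non-Gaussian errors we use $\cD'$, given by the same formulas with $\eta_i=\sigma^2/m_i$.

\subsection{Matrix form of these quantities}

The following notation is used only in proofs, so $\sigma=1$. Let
\[
b_i=\sqrt{m_i}\Bigl(\sum_lm_la_la_l^T\Bigr)^{-1/2}a_i,\qquad e_i=\sqrt{m_i}\,q_i,\qquad \zeta_i=\frac{|\hat p_i|}{\sqrt{m_i}} .
\]
Then $\sum_ib_ib_i^T=I$, $\sum_ie_ib_i=0$ and $\E\zeta_i^2=1$. We need the random objects
\[
M=\sum_l\zeta_l^2b_lb_l^T,\qquad g_A=\sum_{l\notin A}\zeta_l^2e_lb_l,\qquad g=g_\emptyset,\qquad D=\|X\hat\beta_k-X\bar\beta_k\|^2,
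\]
and, for $x\in(0,1]^A$, the deterministic ones
\begin{gather*}
M_A=\sum_{l\notin A}b_lb_l^T,\qquad M_A(x)=M_A+\sum_{i\in A}x_i^2b_ib_i^T,\\
\bar g_A=\sum_{l\notin A}e_lb_l,\qquad \Gamma_A=\bar g_A\bar g_A^T+\sum_{l\notin A}q_l^2b_lb_l^T .
\end{gather*}
A function indexed by a subset of $A$ is evaluated at the corresponding restriction of $x$.

\begin{lem}\label{lem:matrix}\
\begin{enumerate}
\item $D=g^TM^{-1}g$.
\item $\gamma_A=\det M_A$ and $\gamma_{ij}\le\gamma_i\gamma_j$. If $\gamma_A>0$, then $h_l^A=b_l^TM_A^{-1}b_l$ and $\Delta_A=\tr(M_A^{-1}\Gamma_A)\le2\sum_le_l^2$.
\item For $i\in A$, we have $M_A(x)\succeq x_i^2M_{A\setminus i}(x)$, $\ e_i^2b_ib_i^T\preceq m_i\Gamma_{A\setminus i}$ and $\Gamma_A\preceq2m_i\Gamma_{A\setminus i}$.
\end{enumerate}
\end{lem}

\begin{proof}
For weights $y$ with $Z(y)>0$, the polynomial $Q^m-Q^y$ is the orthogonal projection of $Q^m$ onto the span of $t,\dots,t^k$ in $L^2(\sum_ly_l\delta_{\lambda_l})$. Its squared norm is $g^TM^{-1}g$ for $y=\hat p^2$, which is the first point. For $y=m^A$ it is $\bar g_A^TM_A^{-1}\bar g_A$, and is at most $\sum_le_l^2$. The matrix determinant lemma gives the formula for $h_l^A$, and also $\gamma_{ij}=\gamma_i\gamma_j-(b_i^Tb_j)^2$. Since $h_l^A\le1\le m_l$, the second point follows. For the third, use $x_i\le1$, $e_i^2=m_iq_i^2$ and $\bar g_A=\bar g_{A\setminus i}-e_ib_i$.
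\end{proof}

When $\gamma_A=0$, we define $h_l^A=b_l^TM_A^-b_l$ with the Moore--Penrose inverse. As $b_l$ lies in the range of $M_A$, we have in all cases
\begin{equation}\label{eq:lev}
b_lb_l^T\preceq h_l^AM_A,\qquad 0\le h_l^A\le1,\qquad\sum_{l\notin A}h_l^A\le k .
\end{equation}

\section{Mean filter factors}\label{sec:filter}

For Gaussian errors, the substitution of a mean for $\hat p^2$ in \eqref{eq:Q} becomes exact once it is averaged over a family of damped models. For $z\in\mathbb C^k$, let
\[
s_i=s_i(z)=\frac1{1+\sigma^2|a_i^Tz|^2},\qquad m_i(z)=s_i^2p_i^2+s_i\sigma^2,\qquad q_i(z)=Q^{m(z)}(\lambda_i).
\]
With $dz$ the Lebesgue measure on $\mathbb C^k\simeq\R^{2k}$, define
\[
d\nu(z)=\frac{Z(m(z))}{(2\pi)^k}\prod_{i=1}^r\Bigl[\sqrt{s_i}\,\exp\Bigl(-\frac{(1-s_i)p_i^2}{2\sigma^2}\Bigr)\Bigr]dz .
\]

\begin{prop}\label{prop:exact}
Under (G), $\nu$ is a probability measure and
\begin{gather*}
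\E\hat Q_k(\lambda_i)=\int q_i(z)\,d\nu,\qquad X\beta^*-\E X\hat\beta_k=\sum_{i=1}^r\Bigl(\int s_iq_i(z)\,d\nu\Bigr)p_iu_i,\\
\MSE=r\sigma^2+\int\sum_{i=1}^rs_iq_i(z)\bigl[(2-s_i)p_i^2-\sigma^2\bigr]d\nu .
\end{gather*}
\end{prop}

\begin{proof}
Integrating over the real and imaginary parts of $z$ separately gives
\[
\frac1{Z(x)}=(2\pi)^{-k}\int\prod_i\exp\bigl(-x_i|a_i^Tz|^2/2\bigr)dz .
\]
The $\mathcal N(p_i,1)$ density at $y$, multiplied by $\exp(-y^2|a_i^Tz|^2/2)$, equals $\sqrt{s_i}\exp(-(1-s_i)p_i^2/2)$ times the $\mathcal N(s_ip_i,s_i)$ density. The latter law has second moment $m_i(z)$. Hence, if $\psi=1$, or if $\psi$ is a polynomial and $i\notin S$, independence gives
\[
\E\Bigl[\psi(\hat p_i)\frac{Z_S(\hat p^2)}{Z(\hat p^2)}\Bigr]=\int\E\psi\bigl(\mathcal N(s_ip_i,s_i)\bigr)\frac{Z_S(m(z))}{Z(m(z))}\,d\nu .
\]
Fubini's theorem applies because $0\le Z_S/Z\le1$. Summing over $S$ with $\psi=1$ shows that $\nu$ has mass one. Only the sets $S\not\ni i$ contribute to \eqref{eq:Q} at $t=\lambda_i$. The choices $\psi(y)=1$ and $\psi(y)=y$ therefore give the first two formulas. The choice $\psi(y)=(y-p_i)^2$ gives $\E[\hat Q_k(\lambda_i)\tilde\varepsilon_i^{\,2}]=\int q_i(z)[(1-s_i)^2p_i^2+s_i]\,d\nu$, which we insert in \eqref{eq:source}.
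\end{proof}

For $k=1$ this is the classical Laplace transform method for ratios of quadratic forms \citep{MA86}. The fact that weighting by a determinant makes least squares unbiased is the principle of volume sampling \citep{DWH}. Proposition \ref{prop:exact} gives the squared bias of $X\hat\beta_k$ and, by difference, its total variance. It does not display the size of the MSE, to which we now turn.

\section{Mean Square Error}\label{sec:mse}

\subsection{Main result}

\begin{theorem}\label{th:main}
Under (G), for every $X$, $\beta^*$, $\sigma$ and $k$,
\begin{gather}
c\,\cD\le\E\|X\hat\beta_k-X\bar\beta_k\|^2\le Ck^2\,\cD,\label{eq:m1}\\
\Bigl|\sqrt{\MSE}-\sqrt{\cL}\Bigr|\le Ck\sqrt{\cD},\label{eq:m2}\\
\frac ck\,(\cL+\cD)\le\MSE\le2\cL+Ck^2\,\cD.\label{eq:m3}
\end{gather}
Under (S), inequality \eqref{eq:m2} and the upper bounds in \eqref{eq:m1} and \eqref{eq:m3} hold with $\cD'$ in place of $\cD$.
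\end{theorem}

The proof is in Subsection \ref{sub:proof}. The intuition for stopping at pairs in \eqref{eq:defD} is the following. The probability that $d$ given variables $\zeta_i$ are below $t$ is $O(t^d)$, and dividing weights by at most $t^{-2}$ inflates $M^{-1}$ by at most $t^{-2}$. Over dyadic scales, the series $\sum t^{d-2}$ diverges geometrically for $d=1$, grows like the number of scales for $d=2$, and converges for $d\ge3$.

\subsection{When is the first order approximation correct?}

\begin{corollary}\label{cor:iff}
Consider any sequence of models satisfying (G), with $k$ bounded. There are deterministic polynomials $P$ of degree less than $k$ such that
\[
\E\|X\hat\beta_k-XP(X^TX)X^TY\|^2=o\bigl(\MSE\bigr)
\]
if and only if $\cD=o(\cL)$. In that case
\[
\MSE=(1+o(1))\Bigl[\sum_{i=1}^rq_ip_i^2+\sigma^2\sum_{i=1}^r(1-q_i)\Bigr].
\]
The last formula also holds under (S), with $W$ fixed and $k$ arbitrary, whenever $k^2\cD'=o(\cL)$.
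\end{corollary}

\begin{proof}
By Lemma \ref{lem:best}, the first property means that $\E D=o(\MSE)$. The triangle inequality in $L^2$ gives
\begin{equation}\label{eq:tri}
\Bigl|\sqrt{\MSE}-\sqrt{\cL}\Bigr|\le\sqrt{\E D},
\end{equation}
so this is equivalent to $\E D=o(\cL)$. Now apply \eqref{eq:m1} and \eqref{eq:m2}.
\end{proof}

The next corollary removes the deletions from the bounds.

\begin{corollary}\label{cor:simple}
Assume (S) and let $h=\max_lh_l^\emptyset$. If $h\le1/4$, then
\[
\Bigl|\sqrt{\MSE/\cL}-1\Bigr|\le Ck\sqrt{h+k\sigma^2/\cL}.
\]
Whatever the value of $h$, we have $\MSE\le Ck^{5/2}\sqrt r\,\cL$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:best} and \eqref{eq:lev}, $\Delta_\emptyset=\sum_lh_l^\emptyset q_l^2\le2k+2h\cL$. Let $|A|\le2$ and $\mu=\prod_{i\in A}m_i$. Lemma \ref{lem:matrix} gives $\tr\Gamma_A\le4\mu\Delta_\emptyset$. With $\eta_i=1/m_i$ we have $\omega_A\le1/\mu$ and $\omega_A^2\le C\gamma_A/\mu$.

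If $h\le1/4$, then $M_A\succeq I/2$. Thus $\cD'\le8\Delta_\emptyset$, and \eqref{eq:m2} gives the first claim. In general, $M_A\preceq I$ implies $\gamma_A\Delta_A\le\tr\Gamma_A$. Moreover $\Delta_A\le2\sum_le_l^2\le4(\cL+r)$. Hence $(\cD')^2\le C(k+\cL)(r+\cL)\le Ckr\cL^2$, and \eqref{eq:m3} gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sub:proof}

We treat the two versions of the theorem together. In the version (G), $f_i$ denotes the density of $\zeta_i$. In the version (S), we put $f_i\equiv\eta_i=1/m_i$ and read $\cD'$ for $\cD$.

\begin{lem}\label{lem:f}
We have $\eta_i\le C/m_i$ and, for $0<x'\le x\le1/2$,
\[
f_i(x')\le2f_i(x),\qquad c\,\eta_i\le f_i(x)\le C(\eta_i+x^2/m_i).
\]
\end{lem}

\begin{proof}
The bound on $\eta_i$ and the version (S) are immediate. For (G), we may assume $p_i\ge0$. With $\varphi$ the standard normal density and $y=\sqrt{m_i}\,x$,
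\[
f_i(x)=\sqrt{m_i}\,[\varphi(p_i-y)+\varphi(p_i+y)]=\sqrt{2/\pi}\;\eta_i\exp(-y^2/2)\cosh(p_iy).
\]
If $p_i\le1$, then $y^2\le1/2$ and the second expression gives $f_i(x')\le2f_i(x)$. If $p_i>1$, then $y\le p_i/\sqrt2$ and the first expression gives the same inequality. Letting $x'\to0$ yields the lower bound. The upper bound is clear when $p_iy\le1$. Otherwise $p_i>1$ and $x\ge1/m_i$, so that $f_i(x)\le\sqrt{m_i}\exp(-cp_i^2)\le Cm_i^{-3}\le Cx^2/m_i$.
\end{proof}

For $|A|\le2$, write $f_A(x)=\prod_{i\in A}f_i(x_i)$ and $\eta_A=\prod_{i\in A}\eta_i$. Integrals in $x$ are over $(0,1/2]^A$ unless otherwise stated. Put
\begin{gather*}
\rho_A(x)=\tr\bigl(M_A(x)^{-1}\Gamma_A\bigr),\qquad\theta_A(x)=\sum_{i\in A}x_i^4e_i^2\,b_i^TM_A(x)^{-1}b_i,\\
J_A=\int\rho_Af_A\,dx,\qquad J=\max_{|A|\le2}J_A .
\end{gather*}
In particular $J_\emptyset=\Delta_\emptyset$. The third point of Lemma \ref{lem:matrix} gives $\theta_A\le\sum_{i\in A}m_i\rho_{A\setminus i}$. Since $f_i\le C/m_i$, it follows that
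\begin{equation}\label{eq:theta}
\int\theta_Af_A\,dx\le C\sum_{i\in A}J_{A\setminus i}.
\end{equation}
We shall compare $J$ first with $\cD$ and then with $\E D$.

\subsubsection{Evaluation of the integrals}

\begin{lem}\label{lem:J}
$J\asymp\cD$.
\end{lem}

\begin{proof}
Write $\rho_A(x)=N_A(x)/\det M_A(x)$, where $N_A(x)=\tr(\operatorname{adj}(M_A(x))\Gamma_A)$. Recall that $z^T\operatorname{adj}(H)z=\det(H+zz^T)-\det H$. By the Cauchy--Binet formula, $N_A(x)$ and $\det M_A(x)$ are thus polynomials with nonnegative coefficients, affine in each $x_i^2$. Therefore
\[
0\le N_A(x)-N_A(0)\le\sum_{i\in A}x_i^2\,N_A(x)\big|_{x_i=1},\qquad\det M_A(x)\ge x_i^2\det M_{A\setminus i}(x).
\]
With Lemma \ref{lem:matrix}, we get
\[
0\le\rho_A(x)-\frac{N_A(0)}{\det M_A(x)}\le2\sum_{i\in A}m_i\rho_{A\setminus i}(x),\qquad\frac{x_i^2}{m_i}\,\rho_A(x)\le2\rho_{A\setminus i}(x).
\]
On the other hand, Lemma \ref{lem:f} gives
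\[
c\,\eta_A\le f_A\le C\Bigl(\eta_A+\sum_{i\in A}\frac{x_i^2}{m_i}f_{A\setminus i}\Bigr),\qquad m_i\eta_A\le Cf_{A\setminus i}\quad(i\in A).
\]
Combining the last two displays, we obtain
\begin{equation}\label{eq:JK}
cK_A\le J_A\le C\Bigl(K_A+\sum_{i\in A}J_{A\setminus i}\Bigr),\qquad K_A:=\int\frac{\eta_AN_A(0)}{\det M_A(x)}\,dx .
\end{equation}
If $\gamma_A=0$, then $\operatorname{adj}(M_A)M_A=0$. The range of $\Gamma_A$ lies in that of $M_A$, so $N_A(0)=0$ and $K_A=0$. If $\gamma_A>0$, then $N_A(0)=\gamma_A\Delta_A$, and we claim that $K_A\asymp\omega_A\Delta_A$. By \eqref{eq:JK} and induction on $|A|$, this will prove the lemma.

The claim is trivial for $A=\emptyset$. For $A=\{i\}$, we have $\det M_A(x)=\gamma_i+(1-\gamma_i)x_i^2\asymp\gamma_i+x_i^2$, whose inverse has an integral of order $\gamma_i^{-1/2}$. For $A=\{i,j\}$,
\[
\det M_A(x)\asymp\gamma_{ij}+\gamma_jx_i^2+\gamma_ix_j^2+x_i^2x_j^2 ,
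\]
because the determinant is at most this sum and at least each of its terms. The substitution $x_i=\sqrt{\gamma_i}\,s$, $x_j=\sqrt{\gamma_j}\,t$ gives
\[
\int\frac{dx}{\det M_A(x)}\asymp\frac1{\sqrt{\gamma_i\gamma_j}}\iint\frac{ds\,dt}{\kappa_{ij}+s^2+t^2+s^2t^2},
\]
over a rectangle containing $(0,1/2]^2$. As $\kappa_{ij}\le1$, polar coordinates show that this square contributes an amount of order $1-\log\kappa_{ij}$. Outside the square the denominator is at least $(1+s^2)(1+t^2)/5$, so the rest contributes at most $C$.
\end{proof}

\subsubsection{The lower bound in \eqref{eq:m1}}

Assume (G), and condition on $(\zeta_i)_{i\in A}=x$. The conditional means of $M$ and $g$ are $H=M_A(x)$ and $\tilde g=\bar g_A+\sum_{i\in A}x_i^2e_ib_i$. For every vector $z$, random or not,
\[
D\ge2z^Tg-z^TMz .
\]
The choice $z=H^{-1}\tilde g$ gives $\E[D\mid x]\ge\tilde g^TH^{-1}\tilde g$.

Next choose $z=\frac15H^{-1}(g-\tilde g)$. For $l\notin A$, put $\ell_l=b_l^TH^{-1}b_l\le1$, and let $\Sigma=\sum_{l\notin A}\operatorname{Var}(\zeta_l^2)e_l^2\ell_l$. The moments of the noncentral chi-square law are
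\[
\operatorname{Var}(\zeta_l^2)=\frac{2+4p_l^2}{m_l^2}\ge\frac2{m_l},\qquad\E(\zeta_l^2-1)^3=\frac{8+24p_l^2}{m_l^3}\le4\operatorname{Var}(\zeta_l^2).
\]
By independence,
\[
\E[D\mid x]\ge\frac25\Sigma-\frac1{25}\Bigl(\Sigma+\sum_{l\notin A}\E(\zeta_l^2-1)^3e_l^2\ell_l^2\Bigr)\ge\frac\Sigma5\ge\frac25\sum_{l\notin A}q_l^2\ell_l .
\]
Since $\bar g_A^TH^{-1}\bar g_A\le3\tilde g^TH^{-1}\tilde g+3\theta_A(x)$, the two bounds give $\rho_A(x)\le6\E[D\mid x]+3\theta_A(x)$. Integrate against $f_A$ and use \eqref{eq:theta}:
\[
J_A\le6\,\E D+C\sum_{i\in A}J_{A\setminus i}.
\]
Induction on $|A|$ gives $J\le C\,\E D$, and Lemma \ref{lem:J} concludes. \qed

\subsubsection{The upper bound in \eqref{eq:m1}}

We first control $g_A$ on events of small probability, without using independence of the $\zeta_l$. We rely on the inequalities of \citet{WH60}. They state that, for independent, identically distributed, centered variables $\xi_j$ with moments of all orders,
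\[
\|d^T\xi\|_{L^s}\le C_s\|d\|,\qquad\|\xi^TH\xi-\E\xi^TH\xi\|_{L^s}\le C_s\|H\|_F\qquad(2\le s<\infty),
\]
where $\|\cdot\|_F$ is the Frobenius norm and $C_s$ depends only on $s$ and on the law of $\xi_1$.

\begin{lem}\label{lem:density}
Assume (S), and let $T\subset\{1,\dots,r\}$ with $|T|\le5$. On $[0,1/2]^T$, the density of $\zeta_T=(\zeta_l)_{l\in T}$ is at most $C\prod_{l\in T}m_l^{-1}$. Moreover, for every $A$ and every measurable function $\Psi$ supported in this cube, with positive semidefinite values,
\[
\E\bigl[g_A^T\Psi(\zeta_T)g_A\bigr]\le C\prod_{l\in T}m_l^{-1}\int_{[0,1/2]^T}\tr\bigl(\Psi(y)\Gamma_A\bigr)dy .
\]
\end{lem}

\begin{proof}
Fix $z\in\R^k$, and put $\alpha_l=e_l\,z^Tb_l/m_l$ and $P=z^Tg_A$. As a function of $\varepsilon$,
\[
P=z^T\bar g_A+d^T\varepsilon+\varepsilon^TH\varepsilon-\tr H,\qquad d=2\sum_{l\notin A}\alpha_lp_lu_l,\qquad H=\sum_{l\notin A}\alpha_lu_lu_l^T .
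\]
Here $(z^T\bar g_A)^2+\|d\|^2+\|H\|_F^2\le4z^T\Gamma_Az$. For $B\subset T$, let $\partial_B$ be the product of the derivatives in the directions $u_l$, $l\in B$. Whittle's inequalities give $\|\partial_BP\|_{L^4}^2\le Cz^T\Gamma_Az$ for all $B$, including $B=\emptyset$.

Let $F=\exp(-\sum_jW(\varepsilon_j))$ be the density of $\varepsilon$. The ratio $\partial_BF/F$ is a sum, over the partitions of $B$, of products over the blocks $B'$ of
\[
-\sum_{j=1}^nW^{(|B'|)}(\varepsilon_j)\prod_{l\in B'}(u_l)_j .
\]
Each $L^s$ norm of such a sum is bounded in terms of $s$ and $W$ only. For $|B'|=1$ this follows from Whittle's inequality, since $\E W'(\varepsilon_1)=0$. For $|B'|\ge2$ it follows from $\sum_j\prod_{l\in B'}|(u_l)_j|\le1$.

Now set $\Phi=P^2F\prod_{l\in T}(1+\tilde\varepsilon_l^{\,2})^2$. By the Leibniz rule and H\"older's inequality, $\int_{\R^n}|\partial_B\Phi|\le Cz^T\Gamma_Az$ for every $B\subset T$. The marginal of $\Phi$ in the orthonormal coordinates $(\tilde\varepsilon_l)_{l\in T}$ is at most $\int|\partial_T\Phi|$. To see this, multiply $\Phi$ by a smooth cutoff at distance $R$ in each of these coordinates, integrate the mixed derivative over an orthant, and let $R\to\infty$. The terms containing a derivative of a cutoff tend to zero because every $\partial_B\Phi$ is integrable.

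If $\zeta_l\le1/2$, then $m_l\le1+2\tilde\varepsilon_l^{\,2}+m_l/2$, so $1+\tilde\varepsilon_l^{\,2}\ge m_l/4$. Passing from $\tilde\varepsilon_l$ to $\zeta_l$ multiplies a density bound by $2\sqrt{m_l}$. Hence the image by $\zeta_T$ of the measure $P^2\,d\mathbb P$ has density at most $Cz^T\Gamma_Az\prod_{l\in T}m_l^{-1}$ on the cube. Letting $z$ range over $\mathbb Q^k$, we see that the image of $g_Ag_A^T\,d\mathbb P$ has density $\preceq C\Gamma_A\prod_{l\in T}m_l^{-1}$ almost everywhere on the cube. This is the second claim. The same argument with $P=1$ gives the first.
\end{proof}

Let $\chi_A(t)$ be the indicator of the event
\[
\zeta_i\le t\ \text{ for all }i\in A,\qquad\sum_{l\notin A:\ \zeta_l\le t}h_l^A\le\frac12 .
\]
On this event, the small coordinates outside $A$ carry little leverage.

\begin{lem}\label{lem:scale}
Let $A,T$ be disjoint, with $|A|\le2$ and $|T|\le3$, and let $0<t\le1/4$. Then
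\[
\E\bigl[D\,\chi_A(t)\,\mathbf 1\{\zeta_l\le2t\text{ for all }l\in T\}\bigr]\le CJ\,t^{|A|+|T|-2}.
\]
\end{lem}

\begin{proof}
Suppose that $\chi_A(t)=1$, and put $x=\zeta_A/(2t)\in(0,1/2]^A$. By \eqref{eq:lev}, the sum of $b_lb_l^T$ over the $l\notin A$ with $\zeta_l>t$ is at least $M_A/2$. Hence $M\succeq\frac{t^2}2M_A(x)$. Since $g=g_A+\sum_{i\in A}\zeta_i^2e_ib_i$ and $\zeta_i\le x_i$,
\[
D\le\frac6{t^2}\Bigl(g_A^TM_A(x)^{-1}g_A+\theta_A(x)\Bigr).
\]
On the event where $\zeta_i\le t$ on $A$ and $\zeta_l\le2t$ on $T$, the expectation of the bracket is at most
\[
Ct^{|A|+|T|}\int(\rho_A+\theta_A)f_A\,dx .
\]
In the version (S), this is Lemma \ref{lem:density} applied to $A\cup T$, followed by a change of variables. In the version (G), $\zeta_A$ is independent of $(g_A,\zeta_T)$. We then apply Lemma \ref{lem:density} to $T$ for each fixed $x$, and note that $x_i$ has density $2tf_i(2tx_i)\le4tf_i(x_i)$ on $(0,1/2]$. Inequality \eqref{eq:theta} finishes the proof.
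\end{proof}

It remains to cover the sample space by such events. Put $t_s=2^{-s}/(4k)$ and $B_s=\{l:\zeta_l\le t_s\}$ for $s=0,1,\dots$ For a tuple $\mathbf i=(i_1,\dots,i_d)$ of distinct indices, which we also view as a set, let
\[
h(\mathbf i)=\prod_{j=1}^dh_{i_j}^{\{i_1,\dots,i_{j-1}\}},\qquad h(\emptyset)=1 .
\]
By \eqref{eq:lev}, $\sum_{|\mathbf i|=d}h(\mathbf i)\le k^d$. Whenever $A\subset B_s$, the definition of $\chi_A$ gives
\[
1\le\chi_A(t_s)+2\sum_{l\in B_s\setminus A}h_l^A .
\]
Start from $A=\emptyset$ and apply this inequality three times. We obtain $1\le4U_s+8V_s$, where
\[
U_s=\sum_{|\mathbf i|\le2}h(\mathbf i)\chi_{\mathbf i}(t_s),\qquad V_s=\sum_{|\mathbf j|=3}h(\mathbf j)\mathbf 1\{\mathbf j\subset B_s\}.
\]
Almost surely $B_s$ is empty for large $s$, and then $U_s=1$. At the first $s$ for which $U_s\ge1/8$, either $s=0$ or $V_{s-1}\ge1/16$. Therefore
\begin{equation}\label{eq:cover}
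1\le8U_0+128\sum_{s\ge1}U_sV_{s-1}\qquad\text{almost surely.}
\end{equation}
Lemma \ref{lem:scale} with $T=\emptyset$ gives $\E[DU_0]\le CJ\sum_{d\le2}k^dt_0^{d-2}\le Ck^2J$. For $s\ge1$, the same lemma with $T=\mathbf j\setminus\mathbf i$ gives
\[
\E[DU_sV_{s-1}]\le\frac{CJ}{t_s^2}\sum_{|\mathbf i|\le2}h(\mathbf i)\,t_s^{|\mathbf i|}\sum_{|\mathbf j|=3}h(\mathbf j)\,t_s^{|\mathbf j\setminus\mathbf i|}.
\]
In the inner sum, fix the positions of $\mathbf j$ that are occupied by elements of $\mathbf i$. There are at most $|\mathbf i|$ of them. Then sum over the entries of $\mathbf j$ from the last to the first. By \eqref{eq:lev}, each such position contributes at most $2$, and every other position at most $kt_s\le1$. The inner sum is thus at most $C(kt_s)^{3-|\mathbf i|}$, and
\[
\E[DU_sV_{s-1}]\le CJ\,t_s^{-2}(kt_s)^3\le Ck^2J\,2^{-s}.
\]
Multiplying \eqref{eq:cover} by $D$ and summing gives $\E D\le Ck^2J$. Lemma \ref{lem:J} concludes. \qed

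\subsubsection{End of the proof}

Inequality \eqref{eq:m2} and the upper bound in \eqref{eq:m3} follow from \eqref{eq:tri} and the upper bound in \eqref{eq:m1}. Under (G) we also have $c\,\cD\le\E D\le2\MSE+2\cL$. The lower bound in \eqref{eq:m3} is therefore a consequence of the next lemma.

\begin{lem}
Under (G), $\cL\le Ck\,\MSE$.
\end{lem}

\begin{proof}
Equip $\R^r$ with the norm $\|F\|_m^2=\sum_im_iF_i^2$, and let $\phi_i=p_i^2/m_i$. For deterministic $F\in\R^r$,
\begin{equation}\label{eq:wiener}
\E\sum_i(F_i\hat p_i-p_i)^2=\|F-\phi\|_m^2+\sum_i\phi_i .
\end{equation}
Let $\mathcal V=\{(a_i^Tz)_{i\le r}:z\in\R^k\}$. The vector $(1-q_i)_i$ is the projection onto $\mathcal V$ of $(1,\dots,1)=\phi+(1/m_i)_i$. Let $F^\circ$ be the projection of $(1/m_i)_i$, and $d$ the distance from $\phi$ to $\mathcal V$. Then \eqref{eq:wiener} gives
\[
\cL=\|F^\circ\|_m^2+\sum_i\phi_i+d^2 .
\]
We bound the three terms in turn. Write $\hat\mu_i=(1-\hat Q_k(\lambda_i))\hat p_i$.

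\emph{First term.} The vector $(F_i^\circ\hat p_i)_i$ is orthogonal, in the Euclidean sense, to the residual $\hat p-\hat\mu$. Hence
\[
\sum_i(\hat\mu_i-p_i)^2\ge2\sum_iF_i^\circ\hat p_i\tilde\varepsilon_i-\sum_i(F_i^\circ\hat p_i)^2 .
\]
The right side has expectation $2\sum_iF_i^\circ-\|F^\circ\|_m^2=\|F^\circ\|_m^2$.

\emph{Second term.} Fix $i$, assume by symmetry that $p_i\ge0$, and condition on the other coordinates. By \eqref{eq:Q}, $\hat\mu_i$ is an odd function of $\hat p_i$, and the sign of $\hat Q_k(\lambda_i)$ does not depend on $\hat p_i$. If $p_i\le1$, pairing the values $\hat p_i=y$ and $\hat p_i=-y$ shows that the conditional mean of $(\hat\mu_i-p_i)^2$ is at least
\[
p_i^2\int_\R\min\{\varphi(y-p_i),\varphi(y+p_i)\}\,dy\ge cp_i^2 .
\]
If $p_i>1$, then $|\hat\mu_i-p_i|\ge|\tilde\varepsilon_i|$ either on $\{0<\tilde\varepsilon_i<1\}$ or on $\{-1<\tilde\varepsilon_i<0\}$, depending on that sign. The conditional mean is then at least $c$. Thus $\sum_i\phi_i\le C\,\MSE$.

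\emph{Third term.} Assume $d>0$, and let $R=\min_{F\in\mathcal V}\sum_i(F_i-\phi_i)^2\hat p_i^2$. The PLS filter factors form a vector of $\mathcal V$, so \eqref{eq:wiener} with $F=\phi$ gives
\[
\E R\le2\MSE+2\sum_i\phi_i\le C\,\MSE .
\]
Extend an orthonormal basis of $\mathcal V$ to one of $\mathcal V+\R\phi$. Let $\tilde b_i\in\R^{k+1}$ list the $i$th coordinates of the basis vectors, multiplied by $\sqrt{m_i}$. Then $\sum_i\tilde b_i\tilde b_i^T=I$ and
\[
R=\frac{d^2}{(\Theta^{-1})_{k+1,k+1}},\qquad\Theta=\sum_i\zeta_i^2\tilde b_i\tilde b_i^T .
\]
The inequality $f_i(x')\le2f_i(x)$ of Lemma \ref{lem:f} implies $\mathbb P(\zeta_i\le t)\le4t$ for all $t>0$, and hence $\E(\zeta_i^2+t^2)^{-1}\le C/t$. Take $t=1/(32(k+1))$. By Markov's inequality, $\sum_{\zeta_i\le t}\|\tilde b_i\|^2\le1/2$ with probability at least $3/4$. On this event $\Theta\succeq t^2I/2$, so that
\[
\Theta^{-1}\preceq3(\Theta+t^2I)^{-1}\preceq3\sum_i\frac{\tilde b_i\tilde b_i^T}{\zeta_i^2+t^2}.
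\]
The last step is the Cauchy--Schwarz inequality applied to $z^Tz'=\sum_i(z^T\tilde b_i)(\tilde b_i^Tz')$. A second use of Markov's inequality shows that $(\Theta^{-1})_{k+1,k+1}\le Ck$ with probability at least $1/2$. Hence $\E R\ge cd^2/k$.
\end{proof}

\subsection{Sharpness of the bounds}

\begin{prop}\label{prop:sharp}
Assume (G) and $\sigma=1$.
\begin{enumerate}
\item For $k=1$, there are models with $r\to\infty$ in which $\cL\to4$ and the loss converges in distribution, while $\MSE\sim\sqrt{\pi r/2}$.
\item For each $k$, there is a sequence of models in which $\cL$ and all the terms of \eqref{eq:defD} with $|A|\le1$ stay bounded, while $\cD\to\infty$ and $\MSE\ge ck^2\cD$.
\item For each $k\ge2$, there is a model in which $\MSE\le C\cL/k$.
\end{enumerate}
\end{prop}

The first point shows that the MSE need not have the order of the typical loss, and that the factor $\sqrt r$ in Corollary \ref{cor:simple} is attained. The second shows that pairs cannot be dropped from \eqref{eq:defD}. With \eqref{eq:tri}, the last two show that the powers of $k$ in \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3} are optimal.

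\begin{proof}
1. Take $\beta^*=0$, $\lambda_1=1$, and $N$ further eigenvalues equal to $1/N$. With $z=\hat p_1$ and $\xi=N^{-1}\sum_{i>1}\hat p_i^2$, the loss is $(z^2+\xi)^2/(z^2+\xi/N)$, and $\cL=4N/(N+1)$. The loss converges in distribution to $(z^2+1)^2/z^2$. It differs from $\xi^2/(z^2+\xi/N)$ by at most $z^2+2\xi$. The function $a\mapsto\sqrt a\,\E(z^2+a)^{-1}$ is bounded by $\sqrt{\pi/2}$ and tends to this value as $a\to0$. Since $\xi$ is independent of $z$ and tends to $1$ in $L^2$, the claim follows.

\smallskip
2. Take $\beta^*=0$, the Chebyshev points $\lambda_i=\frac32+\frac12\cos\frac{(i-1)\pi}k$ for $i\le k+1$, and $N$ further eigenvalues equal to $1/N$. We let $N\to\infty$ with $k$ fixed. In this part, $i,j,l$ range over $\{1,\dots,k+1\}$. The products $\Pi_i=\prod_{l\ne i}|\lambda_i-\lambda_l|$ agree up to a factor $2$ \citep{BT04}. Put $a_0=Na_r$, which tends to $(1,0,\dots,0)^T$, and
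\[
\alpha_i=\det(a_l:l\ne i)^2,\qquad\alpha_{ij}=\det(a_0,\,a_l:l\ne i,j)^2 .
\]
Vandermonde's formula gives
\[
\tau_{ij}:=\lim_{N\to\infty}\frac{\alpha_{ij}}{\sqrt{\alpha_i\alpha_j}}=\frac{(\lambda_i-\lambda_j)^2\prod_l\lambda_l^2}{\lambda_i^3\lambda_j^3\,\Pi_i\Pi_j}.
\]
At least $k^2/9$ pairs satisfy $|\lambda_i-\lambda_j|\ge1/2$. Hence $\sum_{i<j}\tau_{ij}\ge ck^2\max_{i<j}\tau_{ij}$.

The normal equations show that the coefficients of $Q^m$ stay bounded. So do $\cL$, $\Delta_\emptyset$ and, by Lemma \ref{lem:matrix}, $\tr\Gamma_A$ for $|A|\le2$. Unless $A$ is a pair $\{i,j\}$ of large eigenvalues, $M_A^{-1}$ stays bounded, and so does $\omega_A\Delta_A$. For such a pair, exactly $k$ distinct eigenvalues remain. The polynomial $Q^{m^A}$ vanishes on them and $q_r\to1$, so $\Delta_A\sim N$. Moreover $Z(m^{\{i,j\}})=\alpha_{ij}/N$ and $Z(m^{\{i\}})\to\alpha_i$. It follows that
\[
\cD\sim\max_{i<j}\tau_{ij}\,\log N .
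\]

Since $\beta^*=0$, the loss is $\|X\hat\beta_k\|^2$. This is a supremum of linear functions of $\hat p^2$. By Jensen's inequality, replacing the last $N$ entries of $\hat p^2$ by $1$ can only decrease its mean. The loss then becomes $y^TH^{-1}y$, with
\[
y=a_0+\sum_l\hat p_l^2a_l,\qquad H=\frac{a_0a_0^T}N+\sum_l\hat p_l^2a_la_l^T .
\]
We have $y^TH^{-1}y\ge\frac12a_0^TH^{-1}a_0-\sum_l\hat p_l^2$. By the Sherman--Morrison and Cauchy--Binet formulas,
\begin{equation}\label{eq:ex}
\frac1{a_0^TH^{-1}a_0}=\frac1N+\frac{\sum_l\alpha_l\,\hat p_l^{-2}}{\sum_{i<j}\alpha_{ij}\,\hat p_i^{-2}\hat p_j^{-2}} .
\end{equation}
For $0<\delta<1$, the events $\Omega_{ij}=\{|\hat p_i|,|\hat p_j|\le\delta^2,\ |\hat p_l|\ge\delta\text{ for }l\ne i,j\}$ are disjoint. Choose $\delta$ small, depending only on $k$. Then the conditions on the $\hat p_l$, $l\ne i,j$, have probability at least $1/2$, and on $\Omega_{ij}$ the right side of \eqref{eq:ex} is at most $1/N+2(\alpha_i\hat p_j^2+\alpha_j\hat p_i^2)/\alpha_{ij}$. After rescaling $(\hat p_i,\hat p_j)$, polar coordinates give
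\[
\E\bigl[a_0^TH^{-1}a_0\,\mathbf 1_{\Omega_{ij}}\bigr]\ge c\,\tau_{ij}\log N
\]
for large $N$, with $c$ absolute. Summing over the pairs proves the claim.

\smallskip
3. Take $r=k+1$, the Chebyshev points $\lambda_i=\frac32+\frac12\cos\frac{(i-1)\pi}{k-1}$ with $p_i=0$ for $i\le k$, and $\lambda_{k+1}=\delta\le1/2$. Let $\ell_i$ be the value at zero of the $i$th Lagrange polynomial of these $r$ points. The constraint $Q(0)=1$ reads $\sum_i\ell_iQ(\lambda_i)=1$, so
\[
R(x):=\min_{Q\in\mathcal P_{k,1}}\sum_ix_iQ(\lambda_i)^2=\Bigl(\sum_i\ell_i^2/x_i\Bigr)^{-1}.
\]
For $i\le k$, the numbers $|\ell_i|$ agree up to an absolute factor, by the property of Chebyshev points used above. They tend to zero with $\delta$. Put $\Lambda=\sum_{i\le k}\ell_i^2$. The law of $\hat p_1^{-2}$ is the stable law of index $1/2$, so $\sum_{i\le k}\ell_i^2/\hat p_i^2$ has the same law as $(\sum_{i\le k}|\ell_i|)^2/\hat p_1^2$. Hence
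\[
\E R(\hat p^2)\le\Bigl(\sum_{i\le k}|\ell_i|\Bigr)^{-2}\le\frac C{k\Lambda}.
\]
On the other hand, $R(m)\ge1/(2\Lambda)$ once $p_{k+1}$ is large enough. The triangle inequality gives $\sqrt{\MSE}\le\sqrt{\E R(\hat p^2)}+\sqrt r$ and $\sqrt{\cL}\ge\sqrt{R(m)}-\sqrt r$. It suffices to take $\delta$ small and then $p_{k+1}$ large.
\end{proof}

\section{Conclusion}

We have passed from the random decomposition \eqref{eq:source} to deterministic statements about its expectation. Under Gaussian errors, the nonlinear part of PLS has the mean square size $\cD$, up to a factor of order $k^2$, for every design and signal. When $k^2\cD$ is small compared with $\cL$, the first order approximation gives the MSE with the right constant. When $\cD$ is much larger than $k\cL$, it gives the wrong order. The upper bounds persist for smooth non-Gaussian errors. We have not obtained matching lower bounds for such errors, nor results for a number of components chosen from the data.

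\end{document}
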